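\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}

\DeclareMathOperator*{\E}{\mathbf{E}}
\newcommand{\pr}{\mathbf{Pr}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\tO}{\widetilde{O}}
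\newcommand{\hE}{\widehat{\mathbf{E}}}
\newcommand{\re}{\mathrm{Re}\,}
\newcommand{\im}{\mathrm{Im}\,}

\title{Near-Optimal Moment-Matching Bounds for Polynomial Threshold Functions,
with Applications to Agnostic Learning under Gaussian Marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Statistical Query (SQ) lower bounds for agnostic learning under Gaussian marginals
come from distributions that share their low-degree moments with the Gaussian and
yet bias a concept. We determine, up to logarithmic factors, how many moments such
a distribution can share when the concept is a polynomial threshold function (PTF).
Every distribution on $\R^d$ that matches $\tO(r^2/\eps^2)$ Gaussian moments
$\eps$-fools every PTF of degree $r$. This meets the known lower bound
$\Omega(r^2/\eps^2)$ and replaces Kane's bound $O_r(\eps^{-2^{O(r)}})$.
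We also show that $\tO(\log^3(s)/\eps^2)$ moments fool every intersection of $s$
halfspaces, where earlier bounds were polynomial in $s$.

It follows that degree-$r$ PTFs can be agnostically learned in time
$d^{\tO(r^2/\eps^2)}$ by an algorithm that tests the Gaussian assumption on its data.
Up to logarithmic factors in the exponent, this equals the SQ lower bound for
learners that are promised an exactly Gaussian marginal. Our main tool is a
dimension-free construction of low-degree polynomials that decay exponentially,
in mean square, away from an arbitrary set.
\end{abstract}

\section{Introduction}\label{sec:intro}

\subsection{Background and Problem Motivation}

Let $\gamma$ be the standard Gaussian measure on $\R^d$. A distribution $A$
\emph{matches $k$ moments} if $\E_A[q]=\E_\gamma[q]$ for every polynomial $q$ of
degree at most $k$. It \emph{$\eps$-fools} a function $f:\R^d\to\{\pm1\}$ if
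$|\E_A[f]-\E_\gamma[f]|\le\eps$.

These notions underlie both the lower and the upper bounds for agnostic learning
under Gaussian marginals. Diakonikolas, Kane and Zarifis~\cite{DKZ20} constructed
distributions that match $\Omega(1/\eps)$ moments and fail to $\eps$-fool a halfspace.
Through the framework of~\cite{DKS17}, they deduced an SQ lower bound of
$d^{\Omega(1/\eps)}$ for learning halfspaces to error $\opt+\eps$ (see
also~\cite{GGK20}). The exponent was later raised to $\Omega(1/\eps^2)$~\cite{DKPZ21},
and cryptographic hardness followed for small $\eps$~\cite{DKR23}.
In the other direction, $O(1/\eps^2)$ moments fool every
halfspace~\cite{DGJSV10,DKN10}, and this implies that $L_1$-regression~\cite{KKMS08}
runs in time $d^{O(1/\eps^2)}$. For halfspaces, then, the power of moment matching
is known up to a constant factor.

The next class to consider is that of \emph{degree-$r$ polynomial threshold functions}
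(PTFs), the functions $\sign(p(\bx))$ with $\deg p\le r$. They are the halfspaces
over degree-$r$ features, and they are also the hypotheses that regression outputs.

\begin{problem}[Fooling by Gaussian Moments]\label{prob:fool}
Given a class $\cC$ of Boolean functions on $\R^d$ and $\eps>0$, find the least $k$
such that every distribution matching $k$ moments $\eps$-fools every $f\in\cC$.
\end{problem}

For degree-$r$ PTFs, $k=\Omega(r^2/\eps^2)$ is necessary (see~\cite{DKPZ21}).
Diakonikolas, Kane and Nelson~\cite{DKN10} showed that $\poly(1/\eps)$ moments suffice
for $r=2$. Kane~\cite{Kan11a} handled every $r$, with $k=O_r(\eps^{-2^{O(r)}})$.
To our knowledge, no dimension-free bound subexponential in $r$ has been proved since.
There are pseudorandom generators with much better dependence on
$r$~\cite{OST20,KM22}. They add up many independent moment-matching vectors, and
their analysis does not apply to a single one.

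Intersections of $s$ halfspaces show a similar gap. The SQ lower bound has exponent
$\widetilde\Omega(\log s)$~\cite{HSSV22}. The upper bounds we know for
Problem~\ref{prob:fool} are polynomial in $s$~\cite{DKN10,GOWZ10,GKK23} or in the number
of relevant directions~\cite{KSV26}.

These gaps matter for algorithms. An algorithm cannot check from few samples that
its marginal is Gaussian, but it can check moments. This leads to the following
problem of Rubinfeld and Vasilyan~\cite{RV23}.

\begin{problem}[Testable Agnostic Learning with Gaussian Marginals]\label{prob:learn}
The input consists of i.i.d.\ samples from an arbitrary distribution $\D$ on
$\R^d\times\{\pm1\}$. Let $\opt=\inf_{f\in\cC}\pr_{\D}[f(\bx)\ne y]$.
The algorithm either rejects or outputs a hypothesis. If the $\bx$-marginal is
$\gamma$, it may reject with probability at most $1/10$. For every $\D$, it may
output a hypothesis of error above $\opt+\eps$ with probability at most $1/10$.
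\end{problem}

When the marginal is promised to be $\gamma$, PTFs can be learned in time
$d^{\tO(r^2/\eps^2)}$~\cite{Kan11b,PSW26}. For Problem~\ref{prob:learn}, the exponent
obtained by Slot, Tiegel and Wiedmer~\cite{STW24} is doubly exponential in $r$.
We therefore ask:
\begin{center}
{\em Beyond halfspaces, are the known moment-matching constructions the best possible?}
\end{center}
{\em For PTFs, we show that they are, up to logarithmic factors.}
We prove our upper bounds in the following standard form.

\begin{definition}[Sandwiching]
A function $f:\R^d\to\{\pm1\}$ is \emph{$\eps$-sandwiched in degree $k$} if there are
polynomials $q_-,q_+$ of degree at most $k$ with $q_-\le f\le q_+$ on all of $\R^d$
and $\E_\gamma[q_+-q_-]\le\eps$.
\end{definition}

In this case every $A$ matching $k$ moments $\eps$-fools $f$, because both $\E_A[f]$
and $\E_\gamma[f]$ lie between $\E_\gamma[q_-]$ and $\E_\gamma[q_+]$.

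\subsection{Our Results and Techniques}

Throughout, $r\ge1$ and $0<\eps\le1/2$, and all implicit constants are universal.
Our main result concerns Problem~\ref{prob:fool} for PTFs.

\begin{theorem}\label{thm:ptf}
In every dimension, every degree-$r$ PTF is $\eps$-sandwiched in degree
\[
k=O\!\left(\frac{r^2}{\eps^2}\,\log^6\frac r\eps\right).
\]
Hence every distribution that matches $k$ moments $\eps$-fools all degree-$r$ PTFs.
Moreover, every Boolean function of $s$ such PTFs is $\eps$-sandwiched in degree
$\tO(s^4r^2/\eps^2)$.
\end{theorem}

The value of $k$ is optimal in both $r$ and $\eps$, up to the logarithmic factor.
Indeed, \cite{DKPZ21} gives a degree-$r$ PTF $f$ and a function $g$ with $|g|\le1$
and $\E_\gamma[fg]>\eps$ that is orthogonal to all polynomials of some degree
$\Omega(r^2/\eps^2)$. The distribution $(1+g)\gamma$ matches that many moments and does
not $\eps$-fool $f$.

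The same method gives an exponential improvement for intersections.

\begin{theorem}\label{thm:polytope}
In every dimension, every intersection of $s\ge2$ halfspaces is $\eps$-sandwiched in
degree $\tO(\log^3(s)/\eps^2)$.
\end{theorem}

Combining these theorems with the approach of Gollakota, Klivans and
Kothari~\cite{GKK23}, we obtain algorithms for Problem~\ref{prob:learn}.

\begin{theorem}\label{thm:learn}
For $d\ge2$, Problem~\ref{prob:learn} can be solved with time and sample complexity
$d^{\tO(r^2/\eps^2)}$ for degree-$r$ PTFs, and $d^{\tO(\log^3(s)/\eps^2)}$ for
intersections of $s$ halfspaces.
\end{theorem}

\paragraph{Discussion.}
For large $d$, SQ algorithms need complexity $d^{\Omega(r^2/\eps^2)}$ to learn PTFs
agnostically even when the marginal is exactly $\gamma$~\cite{DKPZ21}. Relative to this
bound, testing the assumption costs only logarithmic factors in the exponent.

Theorem~\ref{thm:ptf} also marks the limit of the lower-bound method of~\cite{DKZ20}.
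Suppose that the labels are balanced and that the two class-conditional distributions
match $k$ moments, with $k$ as in the theorem. Then every degree-$r$ PTF has error at
least $1/2-\eps$. This holds however many hidden directions the construction uses, and
however far its marginal is from Gaussian.

A further consequence is a pseudorandom generator for Gaussian PTFs with seed length
$\tO(r^2/\eps^2)\log d$ (Corollary~\ref{cor:prg}).

Three questions remain open. We do not remove the logarithms from
Theorem~\ref{thm:ptf}, we do not determine the right power of $\log s$ in
Theorem~\ref{thm:polytope}, and our proof does not cover the Boolean hypercube.

\paragraph{Technical Overview.}
A distribution $A$ that matches moments can be supported on a set of Gaussian measure
zero. A polynomial that approximates $f$ under $\gamma$ may therefore be useless under
$A$. We construct an approximator together with a sum of squares that detects its
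mistakes at every point and has small Gaussian mean.

The first ingredient is a linear operator $T$ with values in the polynomials of degree
$\tO(\lambda^2)$. For every set $R$, the polynomial $T\1_R$ has almost the same mean as
$\1_R$, and it decays like $e^{-\lambda\,\dist(\cdot,R)}$ in mean square.
We take $T=B(\sqrt N)$, where $N$ is the Ornstein--Uhlenbeck number operator.
The decay requires $B$ to be bounded and holomorphic in a strip of width about
$\lambda$. The degree bound requires $B$ to vanish at $\sqrt n$ for all large integers
$n$. The two requirements are compatible because $\sum_n e^{-\sqrt n/\lambda}$ converges,
and a Blaschke product satisfies both.

The second ingredient is that, around most points $\bx$, a degree-$r$ polynomial satisfies
$|p(\bz)/p(\bx)-1|\le e^{K\|\bz-\bx\|}-1$ for \emph{all} $\bz$, with $K=O(r\log(2r)/\eps)$.

To combine the two, we cut the set of such points with $p>0$ into slices $R$ on which
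$p$ is close to a constant $t$. The polynomial $(1-p/t)^m$ is exponentially small on
$R$, and it grows at exponential rate $O(mK)$ away from $R$. For $\lambda$ of order
$mK$, the product $(1-p/t)^m\,T\1_R$ therefore has exponentially small Gaussian norm.
Wherever $p\le0$, this product dominates $T\1_R$ in absolute value. So it detects the
mistakes of $T\1_R$, and a logarithmic $m$ pays for all the slices.

\paragraph{Related Techniques.}
Comparing a polynomial with its derivatives is Kane's strong
anticoncentration~\cite{Kan12}, which is also central to~\cite{OST20,KM22} and to the
lower bounds against PTF tests in~\cite{DKLP25}. Restriction to random circles is
from~\cite{Kan11b}. We combine these ideas with Kolmogorov's weak-type argument to
obtain a nearly linear dependence on $r$. The weighted resolvent estimate is the
Combes--Thomas argument~\cite{CT73}. The link between holomorphic multipliers and
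spatial decay is classical~\cite{CGT82}, and our use of a Blaschke product parallels the
proof of the M\"untz--Sz\'asz theorem. Repairing an approximator with a polynomial that
detects its errors is in the spirit of Bazzi~\cite{Baz09} and Braverman~\cite{Bra10}.
The new elements are the operator $T$ and its use for sandwiching.

\section{Preliminaries}\label{sec:prelims}

\paragraph{Notation.}
Unless stated otherwise, expectations, probabilities and the norms $\|\cdot\|_q$ refer
to $\gamma$. We write $\|\cdot\|$ for the Euclidean norm of a vector and the
Hilbert--Schmidt norm of a tensor, and $\nabla^jp$ for the tensor of $j$-th partial
derivatives of $p$. All sets are Borel, and $\1_R$ is the indicator of $R$.
We set $\sign(0)=1$ and $\log^+=\max(\log,0)$. The notation $\tO(X)$ hides factors
polylogarithmic in $X$. Running times count arithmetic operations.

\paragraph{The Number Operator.}
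Let $(h_\alpha)$ be the orthonormal Hermite basis of $L^2(\gamma)$. Let $N$ be the
self-adjoint operator with $Nh_\alpha=|\alpha|h_\alpha$. Its form domain is the Sobolev
space $H^1=\{g\in L^2(\gamma):\nabla g\in L^2(\gamma)\}$, and
\begin{equation}\label{eq:form}
\langle Ng,g'\rangle=\langle\nabla g,\nabla g'\rangle
\qquad\text{for } g\in\mathrm{dom}(N),\ g'\in H^1,
\end{equation}
where the inner products are those of complex $L^2(\gamma)$ (see~\cite{Bog98}).
Multiplication by a bounded Lipschitz function preserves $H^1$.

\paragraph{Gaussian Inequalities.}
We use three known facts.

\begin{fact}[Carbery--Wright~\cite{CW01}]\label{fact:cw}
If $p\ne0$ has degree at most $r$, then
$\pr[|p|\le\tau\|p\|_2]\le O(r\tau^{1/r})$ for all $\tau>0$.
\end{fact}

\begin{fact}[Hypercontractivity, see~\cite{OD14}]\label{fact:hyper}
If $q$ has degree at most $k$, then $\|q\|_4\le3^{k/2}\|q\|_2$. By H\"older's inequality,
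it follows that $\|q\|_2\le3^k\|q\|_1$.
\end{fact}

\begin{fact}[Nazarov~\cite{Naz03}, see~\cite{CCK17}]\label{fact:nazarov}
For unit vectors $\bw_1,\dots,\bw_s$, real numbers $\theta_1,\dots,\theta_s$ and $\delta>0$,
\[
\pr[\forall j:\langle\bw_j,\bx\rangle\le\theta_j+\delta]
-\pr[\forall j:\langle\bw_j,\bx\rangle\le\theta_j]\le\delta\,(\sqrt{2\log s}+2).
\]
\end{fact}

\section{Sandwiching Bound for Polynomial Threshold Functions}\label{sec:ptf}

Theorem~\ref{thm:ptf} follows from a general criterion. A function can be sandwiched if,
at most points, its value is forced by polynomial inequalities that are stable in the
following sense.

\begin{definition}[Stability]
A polynomial $p$ is \emph{$K$-stable at $\bx$} if $p(\bx)\ne0$ and
\[
|p(\bz)-p(\bx)|\le\big(e^{K\|\bz-\bx\|}-1\big)\,|p(\bx)|\qquad\text{for all }\bz\in\R^d.
\]
\end{definition}

\begin{proposition}\label{prop:criterion}
Let $f:\R^d\to\{\pm1\}$ and $K\ge r$. Let $S_1,\dots,S_I$ be disjoint sets of total Gaussian
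measure at least $1-\eps$. Let $\cP_1,\dots,\cP_I$ be nonempty families of polynomials of
degree at most $r$, with $\sum_i|\cP_i|\le M$. Suppose that for every $i$:
\begin{enumerate}
\item[(i)] $f$ is constant on $C_i=\{\bz: p(\bz)>0\text{ for all }p\in\cP_i\}$;
\item[(ii)] every $p\in\cP_i$ is positive and $K$-stable at every point of $S_i$.
\end{enumerate}
Then $f$ is $12\eps$-sandwiched in degree $O\big(K^2L^2\log^2(KL/\eps)\big)$, where
$L=\log(2rM/\eps)$.
\end{proposition}

\begin{proposition}\label{prop:stable}
There is $K=O(r\log(2r)/\eps)$, with $K\ge r$, such that every nonzero polynomial of degree
at most $r$ is $K$-stable on a set of Gaussian measure at least $1-\eps$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:ptf}]
Let $f=\sign(p)$, where we may assume $p\ne0$. Let $G$ be the set given by
Proposition~\ref{prop:stable}. Apply Proposition~\ref{prop:criterion} with
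\[
S_1=G\cap\{p>0\},\quad\cP_1=\{p\},\qquad S_2=G\cap\{p<0\},\quad\cP_2=\{-p\}.
\]
Here $M=2$ and $K=O(r\log(2r)/\eps)$. Both $L$ and $\log(KL/\eps)$ are $O(\log(r/\eps))$.
Replacing $\eps$ by $\eps/12$ gives the first claim.

Now let $f$ be a function of $\sign(p_1),\dots,\sign(p_s)$, where we may assume that each
$p_j\ne0$. Apply Proposition~\ref{prop:stable} to each $p_j$ with error $\eps/s$, and let $G$
be the intersection of the resulting sets. For each $b\in\{\pm1\}^s$, take the family
$\{b_1p_1,\dots,b_sp_s\}$ and the subset of $G$ on which all its members are positive.
Then $K=O(sr\log(2r)/\eps)$ and $M=s2^s$, so $L=O(s+\log(r/\eps))$.
Proposition~\ref{prop:criterion} gives degree $\tO(s^4r^2/\eps^2)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:criterion}}

The proof rests on the following construction, which we carry out in
Section~\ref{ssec:local}.

\begin{proposition}\label{prop:local}
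For every $\lambda\ge1$, there are $\ell=O(\lambda^2\log^2(\lambda/\eps))$ and a linear map $T$
from real $L^2(\gamma)$ to the real polynomials of degree at most $\ell$ such that, for every
nonempty set $R\subseteq\R^d$:
\begin{enumerate}
\item[(a)] $\E[T\1_R]\ge(1-\eps)\,\gamma(R)$;
\item[(b)] $\|T\1_R\|_2^2\le\gamma(R)$;
\item[(c)] $\big\|e^{\lambda\,\dist(\cdot,R)}\,T\1_R\big\|_2\le10$.
\end{enumerate}
\end{proposition}

Since the values of $T$ are polynomials, linear identities among them hold at every point
of $\R^d$.

\begin{proof}[Proof of Proposition~\ref{prop:criterion}]
We may drop the indices with $S_i=\emptyset$. Then all the polynomials are nonzero and all
the sets $C_i\supseteq S_i$ are nonempty. Let $b_i\in\{\pm1\}$ be the value of $f$ on $C_i$.

\medskip\noindent\emph{Slicing.}
Fix a pair $(i,p)$ with $p\in\cP_i$. By Fact~\ref{fact:cw} and Chebyshev's inequality,
outside a set of measure $\eps/M$ the value $|p|$ lies in an interval
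$[t_0,t_1]\subset(0,\infty)$ with $\log(t_1/t_0)=O(rL)$. Remove the exceptional points from
$S_i$. After doing this for every pair, we have $\sum_i\gamma(S_i)\ge1-2\eps$.

For a fixed pair $(i,p)$, let $t$ range over the integer powers of $4/3$. The nonempty sets
\[
R=\{\bx\in S_i: 3t/4<p(\bx)\le t\}
\]
partition $S_i$ into $O(rL)$ parts. We call $\sigma=(R,p,t)$ a \emph{slice} of $(i,p)$.
The total number of slices is $J=O(MrL)$. Let $m$ be the least positive integer with
$101\,J\,4^{-m}\le\eps$, so that $m=O(L)$. Let $T$ and $\ell$ be given by
Proposition~\ref{prop:local} with $\lambda=4mK$.

\medskip\noindent\emph{The detecting polynomials.}
For a slice $\sigma=(R,p,t)$, define
\[
v_\sigma=(1-p/t)^m\;T\1_R .
\]
For $\bx\in R$ and any $\bz\in\R^d$, stability gives
\[
\Big|1-\frac{p(\bz)}t\Big|
\le\Big|1-\frac{p(\bx)}t\Big|+\frac{|p(\bz)-p(\bx)|}t
\le\frac14+\big(e^{K\|\bz-\bx\|}-1\big)
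\le\frac14\,e^{4K\|\bz-\bx\|}.
\]
The last step is Bernoulli's inequality $u^4\ge1+4(u-1)$. Taking the infimum over
$\bx\in R$ and the $m$-th power, we get
$|1-p/t|^m\le4^{-m}e^{\lambda\,\dist(\cdot,R)}$ everywhere. Property~(c) now yields
$\|v_\sigma\|_2\le10\cdot4^{-m}$. Therefore the polynomial
$V=\sum_\sigma\big(4^{-m}+4^mv_\sigma^2\big)$ satisfies
\begin{equation}\label{eq:V}
V\ge2\sum_\sigma|v_\sigma|\ \text{ on }\R^d,
\qquad\E[V]\le101\,J\,4^{-m}\le\eps .
\end{equation}

\medskip\noindent\emph{The sandwich.}
For $b\in\{\pm1\}$, let
\[
U_b=\bigcup_{i:\,b_i=b}S_i,\qquad u_b=T\1_{U_b},\qquad a_b=2u_b-u_b^2-V .
\]
We claim that $a_b\le\1_{\{f=b\}}$ on all of $\R^d$. Since $2u-u^2\le1$ and $V\ge0$, we always
have $a_b\le1$. Suppose that $f(\bz)\ne b$. For every $i$ with $b_i=b$, the point $\bz$ lies
outside $C_i$, so some $p\in\cP_i$ has $p(\bz)\le0$. For this $p$ we have $1-p(\bz)/t\ge1$
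for all $t>0$. As the slices of $(i,p)$ partition $S_i$,
\[
|T\1_{S_i}(\bz)|\le\sum_{(R,p,t)\text{ slice of }(i,p)}|T\1_R(\bz)|
\le\sum_{\sigma\text{ slice of }(i,p)}|v_\sigma(\bz)| .
\]
Summing over $i$ and using~\eqref{eq:V} gives $2u_b(\bz)\le V(\bz)$. Hence $a_b(\bz)\le0$,
which proves the claim.

By (a), (b) and~\eqref{eq:V}, we have $\E[a_b]\ge(1-2\eps)\gamma(U_b)-\eps$. Thus
\[
\E[a_1+a_{-1}]\ge(1-2\eps)^2-2\eps\ge1-6\eps .
\]
Set $q_-=2a_1-1$ and $q_+=1-2a_{-1}$. The claim gives $q_-\le f\le q_+$, and
$\E[q_+-q_-]\le12\eps$. Both polynomials have degree at most $2\ell+2mr$. Since $r\le K$,
this is $O(K^2L^2\log^2(KL/\eps))$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:local}}\label{ssec:local}

Put $h=4\lambda$. We will write $T$ as an integral of resolvents $(N-\zeta^2)^{-1}$ over the
line $\im\zeta=h$. These resolvents have operator norm at most $h^{-2}$, because
$|n-\zeta^2|=|\sqrt n-\zeta|\,|\sqrt n+\zeta|\ge h^2$ for all $n\ge0$.
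The first lemma shows that a similar bound holds with a weight.

\begin{lemma}\label{lem:resolvent}
Let $\psi:\R^d\to\R$ be bounded and $\lambda$-Lipschitz, and let $\im\zeta=h$.
For every $g\in L^2(\gamma)$,
\[
\big\|e^\psi(N-\zeta^2)^{-1}g\big\|_2\le5h^{-2}\,\|e^\psi g\|_2 .
\]
\end{lemma}

\begin{proof}
Let $u=(N-\zeta^2)^{-1}g$ and $w=e^\psi u\in H^1$. We may assume $w\ne0$. Note that
\[
e^\psi\nabla u=\nabla w-w\nabla\psi,\qquad
e^{-\psi}\nabla(e^{2\psi}u)=\nabla w+w\nabla\psi .
\]
Take the inner product of $g=(N-\zeta^2)u$ with $e^{2\psi}u$. By~\eqref{eq:form},
\begin{equation}\label{eq:ct}
\langle e^\psi g,w\rangle
=\langle\nabla w-w\nabla\psi,\ \nabla w+w\nabla\psi\rangle-\zeta^2\|w\|_2^2 .
\end{equation}
Let $a=\|\nabla w\|_2/\|w\|_2$. Since $\|\nabla\psi\|\le\lambda$ almost everywhere, the first
term on the right differs from $a^2\|w\|_2^2$ by at most
\[
(2a\lambda+\lambda^2)\|w\|_2^2\le0.5\,h(a+h)\|w\|_2^2 .
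\]
Both $|a-\zeta|$ and $|a+\zeta|$ are at least $h$, and the larger is at least
$\sqrt{a^2+h^2}\ge0.7(a+h)$. So $|a^2-\zeta^2|\ge0.7\,h(a+h)$. It follows
from~\eqref{eq:ct} that
\[
\|e^\psi g\|_2\,\|w\|_2\ge0.2\,h(a+h)\|w\|_2^2\ge\tfrac15h^2\|w\|_2^2 . \qedhere
\]
\end{proof}

The second lemma supplies the multiplier.

\begin{lemma}\label{lem:multiplier}
There are an integer $\ell=O(\lambda^2\log^2(\lambda/\eps))$ and an even holomorphic function
$B$ on the strip $|\im\zeta|<\pi h/2$, real on $\R$, such that
\[
|B(\zeta)|\le\big|e^{-\zeta^2/h^2}\big|,\qquad B(0)\ge1-\eps,\qquad
B(\sqrt n)=0\ \text{ for all integers }n>\ell .
\]
\end{lemma}

\begin{proof}
Let $c(\zeta)=\cosh(\zeta/h)$ and $c_n=c(\sqrt n)$. Define
\[
B(\zeta)=e^{-\zeta^2/h^2}\prod_{n>\ell}\frac{c_n-c(\zeta)}{c_n+c(\zeta)} .
\]
On the strip, $\re c(\zeta)=\cosh(\re\zeta/h)\cos(\im\zeta/h)>0$. So each factor of the
product is holomorphic, has modulus at most $1$, and differs from $1$ by at most
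$2|c(\zeta)|/c_n$. With $\beta=\sqrt\ell/h$,
\[
\sum_{n>\ell}\frac2{c_n}\le4\int_\ell^\infty e^{-\sqrt x/h}\,dx=8h^2(1+\beta)e^{-\beta}.
\]
Hence the product converges locally uniformly, and $B(0)\ge1-8h^2(1+\beta)e^{-\beta}$.
This is at least $1-\eps$ once $\beta$ is a large enough constant multiple of
$\log(\lambda/\eps)$. The remaining properties are visible from the formula.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:local}]
Define $T$ by $Th_\alpha=B(\sqrt{|\alpha|})\,h_\alpha$. It maps real functions to real
polynomials of degree at most $\ell$. Since $\E[Tg]=B(0)\E[g]$, we have (a).
Since $|B|\le1$ on $\R$, the map $T$ is a contraction, which gives (b).

For (c), apply Cauchy's formula at a real point $a$ to long rectangles with horizontal
sides on $\im\zeta=\pm h$. The vertical sides contribute nothing in the limit, by the decay
of $B$. As $B$ is even, the substitution $\zeta\mapsto-\zeta$ on the lower side gives
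\[
B(a)=\frac1{2\pi i}\int_{\R+ih}B(\zeta)\Big(-\frac1{\zeta+a}-\frac1{\zeta-a}\Big)d\zeta
=\frac1{\pi i}\int_{\R+ih}\frac{\zeta B(\zeta)}{a^2-\zeta^2}\,d\zeta .
\]
Taking $a=\sqrt{|\alpha|}$ for each $\alpha$ shows that
\[
T=\frac1{\pi i}\int_{\R+ih}\zeta B(\zeta)\,(N-\zeta^2)^{-1}\,d\zeta,
\]
where the integral converges in operator norm. Write $\zeta=h(x+i)$, so that
$|B(\zeta)|\le e^{1-x^2}$. For every bounded $\lambda$-Lipschitz $\psi$,
Lemma~\ref{lem:resolvent} and the bound $\sqrt{1+x^2}\le1+x^2/2$ give
\[
\|e^\psi Tg\|_2\le\frac{5e}\pi\int_\R\sqrt{1+x^2}\,e^{-x^2}dx\cdot\|e^\psi g\|_2
\le\frac{25e}{4\sqrt\pi}\,\|e^\psi g\|_2\le10\,\|e^\psi g\|_2 .
\]
Take $g=\1_R$ and $\psi=\min\{\lambda\,\dist(\cdot,R),\,j\}$. Then $e^\psi g=\1_R$, so the right
side is at most $10$. Letting $j\to\infty$ proves (c) by monotone convergence.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:stable}}

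We begin with a classical estimate on the circle, and include its proof.

\begin{lemma}\label{lem:circle}
Let $g\ne0$ be a real trigonometric polynomial of degree at most $r$, and let $\theta$ be
uniform on $[0,2\pi]$. Then $\pr_\theta[\,|g'(\theta)|\ge\tau|g(\theta)|\,]\le4r/\tau$ for all
$\tau>0$.
\end{lemma}

\begin{proof}
We have $|g(\theta)|=|Q(e^{i\theta})|$ for a polynomial $Q$ of degree at most $2r$. Factor $Q$,
and use $|e^{i\theta}-z|=|1-\bar ze^{i\theta}|$ for its roots $z$ in the unit disc. This gives
\[
|g(\theta)|=c\prod_{j=1}^n|1-a_je^{i\theta}|,\qquad c>0,\quad n\le2r,\quad|a_j|\le1 .
\]
Differentiating the logarithm shows that, away from the zeros of $g$,
\[
g'(\theta)/g(\theta)=\im H(e^{i\theta}),\qquad\text{where }H(z)=\sum_{j=1}^n\frac1{1-a_jz}.
\]
On the unit disc $\re H\ge0$. So the rational function $H/(H+\tau)$ is bounded there, and
it extends continuously to the boundary. Its real part is
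\[
\frac{|H|^2+\tau\,\re H}{|H|^2+2\tau\,\re H+\tau^2},
\]
which is nonnegative, and is at least $1/2$ wherever $|H|\ge\tau$. Its mean over the circle
equals its value at $0$, namely $n/(n+\tau)\le2r/\tau$. Markov's inequality gives the lemma.
\end{proof}

Next we transfer the estimate to vector-valued polynomials in Gaussian space.

\begin{lemma}\label{lem:gradient}
Let $P:\R^d\to\R^{d'}$ be a nonzero polynomial map of degree at most $r$. Then
$\pr[\,\|\nabla P(\bx)\|\ge\tau\|P(\bx)\|\,]\le C_0r/\tau$ for all $\tau>0$, where $C_0=1536$.
\end{lemma}

\begin{proof}
Let $\bx,\bz\in\R^d$ and $\xi\in\R^{d'}$ be independent standard Gaussian vectors, and set
\[
g(\theta)=\langle\xi,P(\bx\cos\theta+\bz\sin\theta)\rangle .
\]
Almost surely, $g$ is a nonzero trigonometric polynomial of degree at most $r$. By rotation
invariance, the law of $(g(\theta),g'(\theta))$ does not depend on $\theta$.
Lemma~\ref{lem:circle} therefore gives
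\begin{equation}\label{eq:scalar}
\pr\big[|g'(0)|\ge(\tau/12)\,|g(0)|\big]\le48r/\tau .
\end{equation}

Condition on $\bx$. The Gaussian bilinear form $g'(0)=\langle\xi,\nabla P(\bx)\bz\rangle$ has
second moment $\|\nabla P(\bx)\|^2$ and fourth moment at most $9\|\nabla P(\bx)\|^4$.
By the Paley--Zygmund inequality, $|g'(0)|\ge\|\nabla P(\bx)\|/2$ with probability at least
$1/16$. By Chebyshev's inequality, $|g(0)|>6\|P(\bx)\|$ with probability at most $1/36$.
So if $\|\nabla P(\bx)\|\ge\tau\|P(\bx)\|$, the event in~\eqref{eq:scalar} has conditional
probability at least $1/16-1/36\ge1/32$. The lemma follows.
\end{proof}

A union bound over the $r$ orders of differentiation would now cost another factor of $r$.
We avoid this by controlling products of consecutive ratios.

\begin{proof}[Proof of Proposition~\ref{prop:stable}]
Let $p\ne0$ have degree $r'\le r$, and put $F_j=\|\nabla^jp(\bx)\|$. The variables
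$F_0,\dots,F_{r'}$ are positive almost surely. Let $K_0=C_0r(1+\log r)/\eps$, and for
$1\le j\le r'$ set
\[
X_j=\log^+\frac{F_j}{K_0F_{j-1}} .
\]
Lemma~\ref{lem:gradient}, applied to $P=\nabla^{j-1}p$, gives
$\pr[X_j>u]\le C_0re^{-u}/K_0$ for $u\ge0$. Hence $\E[X_j]\le C_0r/K_0$, and the variable
$Z=\sum_{j=1}^{r'}X_j/j$ has mean at most $\eps$. So $Z\le1$ with probability at least
$1-\eps$.

On this event, $X_1+\dots+X_j\le jZ\le j$ for every $j\le r'$. With $K=eK_0$, this implies
$\|\nabla^jp(\bx)\|\le K^j|p(\bx)|$ for all $j$. Taylor's formula and the Cauchy--Schwarz
inequality then give, for every $\bz$,
\[
|p(\bz)-p(\bx)|\le\sum_{j\ge1}\frac{\|\nabla^jp(\bx)\|\,\|\bz-\bx\|^j}{j!}
\le\big(e^{K\|\bz-\bx\|}-1\big)|p(\bx)| . \qedhere
\]
\end{proof}

\section{Sandwiching Bound for Intersections of Halfspaces}\label{sec:polytope}

Here we use the fact that Proposition~\ref{prop:criterion} depends only polylogarithmically
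on the number of polynomials.

\begin{proof}[Proof of Theorem~\ref{thm:polytope}]
A constant halfspace can either be discarded or makes $f$ constant. So we may assume that
$f(\bx)=1$ exactly when $p_j(\bx)=\theta_j-\langle\bw_j,\bx\rangle\ge0$ for all $j\le s$, where
the $\bw_j$ are unit vectors. Let $\delta=\eps/(2\sqrt{2\log s}+4)$. Define
\[
S_0=\{\bx:p_j(\bx)\ge\delta\text{ for all }j\},\qquad\cP_0=\{p_1,\dots,p_s\}.
\]
For $1\le j\le s$, let $S_j$ be the set of $\bx$ for which $j$ is the least index with
$p_j(\bx)<-\delta$, and let $\cP_j=\{-p_j\}$.

These sets are disjoint. The points they miss satisfy $-\delta\le\min_jp_j<\delta$, and so have
measure at most $\eps$ by Fact~\ref{fact:nazarov}. Condition~(i) of
Proposition~\ref{prop:criterion} holds by the definition of $f$. For condition~(ii), note that
if $|p_j(\bx)|\ge\delta$, then
\[
|p_j(\bz)-p_j(\bx)|\le\|\bz-\bx\|\le\big(e^{\|\bz-\bx\|/\delta}-1\big)|p_j(\bx)| .
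\]
The proposition thus applies with $r=1$, $M=2s$ and $K=1/\delta=O(\sqrt{\log s}/\eps)$.
Since $L=O(\log(s/\eps))$, the degree is $\tO(\log^3(s)/\eps^2)$. Finally, replace $\eps$ by
$\eps/12$.
\end{proof}

\section{Testable Learning and Pseudorandom Generators}\label{sec:apps}

Both applications follow known routes. The first is that of~\cite{GKK23}. We give the
argument to show that it needs no separate bound on the coefficients of our polynomials.

\begin{proof}[Proof of Theorem~\ref{thm:learn}]
Let $k\ge1/\eps$ be such that every $f\in\cC$ is $\eps$-sandwiched in degree $k$.
Draw $n=C\,9^k(d+1)^k/\eps^2=d^{O(k)}$ samples, where $C$ is a large constant, and write $\hE$
for the empirical mean. Reject unless
\begin{equation}\label{eq:test}
\sum_{1\le|\alpha|\le k}\big(\hE[h_\alpha(\bx)]\big)^2\le9^{-k}.
\end{equation}
Otherwise, use linear programming to find a polynomial $P$ of degree at most $k$ that
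minimizes $\hE|y-P(\bx)|$ to within $\eps$. Output $\sign(P-t)$, where $t\in[-1,1]$ minimizes
the empirical error.

If the marginal is $\gamma$, the left side of~\eqref{eq:test} has mean at most $(d+1)^k/n$.
So the algorithm rejects with probability at most $1/10$.

Now let $\D$ be arbitrary. Fix $f\in\cC$ with error at most $\opt+\eps$, and let $q_\pm$
sandwich $f$. The polynomial $q=q_+-q_-$ is nonnegative with $\|q\|_1\le\eps$. By
Fact~\ref{fact:hyper}, $\|q\|_2\le3^k\eps$. If~\eqref{eq:test} holds, expanding $q$ in the
Hermite basis gives
\[
\hE|f-q_-|\le\hE[q]\le\E[q]+3^{-k}\|q\|_2\le2\eps .
\]
Hence $\hE|y-P|\le\hE|y-f|+3\eps$. For $t$ uniform on $[-1,1]$, the hypothesis $\sign(P-t)$
errs on a sample $(\bx,y)$ with probability at most $|y-P(\bx)|/2$. So the empirical error of
the output exceeds that of $f$ by at most $3\eps/2$.

Degree-$k$ PTFs have VC dimension at most $(d+1)^k$. With probability at least $9/10$, the
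empirical errors of $f$ and of all these PTFs are therefore within $\eps$ of their true
errors. On this event, any output has error at most $\opt+5\eps$. Rescaling $\eps$ and taking
$k$ from Theorem~\ref{thm:ptf} or Theorem~\ref{thm:polytope} gives the stated bounds.
\end{proof}

\begin{corollary}\label{cor:prg}
For $d\ge2$, there is an explicit generator with seed length $\tO(r^2/\eps^2)\log d$ whose
output $\eps$-fools all degree-$r$ PTFs on $\R^d$.
\end{corollary}

\begin{proof}
Let $k$ be as in Theorem~\ref{thm:ptf}. Gauss--Hermite quadrature gives a distribution on at
most $k+1$ real points that matches $k$ moments. Its quantile function $Q$ is a step function
with at most $k$ jumps. Let $b=\lceil\log_2(dk/\eps)\rceil$. Using $kb$ random bits, evaluate a
random polynomial of degree less than $k$ at $d$ points of $\mathbb F_{2^b}$. This gives $k$-wise
independent variables $U_1,\dots,U_d$, each uniform on the multiples of $2^{-b}$ in $[0,1)$.
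The generator outputs $(Q(U_i))_{i\le d}$.

Let $W_1,\dots,W_d$ be fresh independent uniform variables on $[0,1)$. The vector
$(Q(U_i+2^{-b}W_i))_{i\le d}$ matches $k$ moments exactly. It differs from the output with
probability at most $dk2^{-b}\le\eps$. So the output $3\eps$-fools every degree-$r$ PTF, and we
rescale $\eps$.
\end{proof}

\begin{thebibliography}{DGJSV10}
\small

\bibitem[Baz09]{Baz09} L.~Bazzi. Polylogarithmic independence can fool DNF formulas.
\emph{SIAM J. Comput.}, 2009.

\bibitem[Bog98]{Bog98} V.~Bogachev. \emph{Gaussian Measures}. AMS, 1998.

\bibitem[Bra10]{Bra10} M.~Braverman. Polylogarithmic independence fools $\mathrm{AC}^0$
circuits. \emph{J. ACM}, 2010.

\bibitem[CCK17]{CCK17} V.~Chernozhukov, D.~Chetverikov, and K.~Kato. Detailed proof of
Nazarov's inequality. Preprint, 2017.

\bibitem[CGT82]{CGT82} J.~Cheeger, M.~Gromov, and M.~Taylor. Finite propagation speed, kernel
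estimates for functions of the Laplace operator, and the geometry of complete Riemannian
manifolds. \emph{J. Differential Geom.}, 1982.

\bibitem[CT73]{CT73} J.-M.~Combes and L.~Thomas. Asymptotic behaviour of eigenfunctions for
multiparticle Schr\"odinger operators. \emph{Comm. Math. Phys.}, 1973.

\bibitem[CW01]{CW01} A.~Carbery and J.~Wright. Distributional and $L^q$ norm inequalities for
polynomials over convex bodies in $\R^n$. \emph{Math. Res. Lett.}, 2001.

\bibitem[DGJSV10]{DGJSV10} I.~Diakonikolas, P.~Gopalan, R.~Jaiswal, R.~Servedio, and E.~Viola.
Bounded independence fools halfspaces. \emph{SIAM J. Comput.}, 2010.

\bibitem[DKLP25]{DKLP25} I.~Diakonikolas, D.~Kane, S.~Liu, and T.~Pittas. PTF testing lower
bounds for non-Gaussian component analysis. \emph{FOCS}, 2025.

\bibitem[DKN10]{DKN10} I.~Diakonikolas, D.~Kane, and J.~Nelson. Bounded independence fools
degree-2 threshold functions. \emph{FOCS}, 2010.

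\bibitem[DKPZ21]{DKPZ21} I.~Diakonikolas, D.~Kane, T.~Pittas, and N.~Zarifis. The optimality of
polynomial regression for agnostic learning under Gaussian marginals in the SQ model.
\emph{COLT}, 2021. arXiv:2102.04401.

\bibitem[DKR23]{DKR23} I.~Diakonikolas, D.~Kane, and L.~Ren. Near-optimal cryptographic hardness
of agnostically learning halfspaces and ReLU regression under Gaussian marginals.
\emph{ICML}, 2023. arXiv:2302.06512.

\bibitem[DKS17]{DKS17} I.~Diakonikolas, D.~Kane, and A.~Stewart. Statistical query lower bounds
for robust estimation of high-dimensional Gaussians and Gaussian mixtures. \emph{FOCS}, 2017.

\bibitem[DKZ20]{DKZ20} I.~Diakonikolas, D.~Kane, and N.~Zarifis. Near-optimal SQ lower bounds for
agnostically learning halfspaces and ReLUs under Gaussian marginals. \emph{NeurIPS}, 2020.
arXiv:2006.16200.

\bibitem[GGK20]{GGK20} S.~Goel, A.~Gollakota, and A.~Klivans. Statistical-query lower bounds via
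functional gradients. \emph{NeurIPS}, 2020.

\bibitem[GKK23]{GKK23} A.~Gollakota, A.~Klivans, and P.~Kothari. A moment-matching approach to
testable learning and a new characterization of Rademacher complexity. \emph{STOC}, 2023.

\bibitem[GOWZ10]{GOWZ10} P.~Gopalan, R.~O'Donnell, Y.~Wu, and D.~Zuckerman. Fooling functions of
halfspaces under product distributions. \emph{CCC}, 2010.

\bibitem[HSSV22]{HSSV22} D.~Hsu, C.~Sanford, R.~Servedio, and E.-V.~Vlatakis-Gkaragkounis.
Near-optimal statistical query lower bounds for agnostically learning intersections of
halfspaces with Gaussian marginals. \emph{COLT}, 2022.

\bibitem[Kan11a]{Kan11a} D.~Kane. $k$-independent Gaussians fool polynomial threshold functions.
\emph{CCC}, 2011.

\bibitem[Kan11b]{Kan11b} D.~Kane. The Gaussian surface area and noise sensitivity of degree-$d$
polynomial threshold functions. \emph{Comput. Complexity}, 2011.

\bibitem[Kan12]{Kan12} D.~Kane. A structure theorem for poorly anticoncentrated Gaussian chaoses
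and applications to the study of polynomial threshold functions. \emph{FOCS}, 2012.

\bibitem[KKMS08]{KKMS08} A.~Kalai, A.~Klivans, Y.~Mansour, and R.~Servedio. Agnostically learning
halfspaces. \emph{SIAM J. Comput.}, 2008.

\bibitem[KM22]{KM22} Z.~Kelley and R.~Meka. Random restrictions and PRGs for PTFs in Gaussian
space. \emph{CCC}, 2022.

\bibitem[KSV26]{KSV26} A.~Klivans, K.~Stavropoulos, and A.~Vasilyan. Sandwiching polynomials for
geometric concepts with low intrinsic dimension. Preprint, 2026.

\bibitem[Naz03]{Naz03} F.~Nazarov. On the maximal perimeter of a convex set in $\R^n$ with respect
to a Gaussian measure. \emph{Geometric Aspects of Functional Analysis}, 2003.

\bibitem[O'D14]{OD14} R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University
Press, 2014.

\bibitem[OST20]{OST20} R.~O'Donnell, R.~Servedio, and L.-Y.~Tan. Fooling Gaussian PTFs via local
hyperconcentration. \emph{STOC}, 2020.

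\bibitem[PSW26]{PSW26} L.~Pesenti, L.~Slot, and M.~Wiedmer. Agnostic learning in (almost) optimal
time via Gaussian surface area. arXiv:2603.06027, 2026.

\bibitem[RV23]{RV23} R.~Rubinfeld and A.~Vasilyan. Testing distributional assumptions of learning
algorithms. \emph{STOC}, 2023. arXiv:2204.07196.

\bibitem[STW24]{STW24} L.~Slot, S.~Tiegel, and M.~Wiedmer. Testably learning polynomial threshold
functions. \emph{NeurIPS}, 2024.

\end{thebibliography}
\end{document}
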